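\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HF}{\widehat{F}}
\newcommand{\TF}{\widetilde{F}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Acc}{\mathsf{Acc}}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{A Short Proof of the Subquadratic Bounds for Private Non-smooth Empirical Risk Minimization and Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
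\maketitle

\begin{abstract}
Kulkarni, Lee and Liu showed that, for non-smooth convex losses, differentially private Empirical Risk Minimization (ERM) can be solved at the optimal rate with $O(N^{3/2}/d^{1/8}+N^2/d)$ gradient queries, and private Stochastic Convex Optimization (SCO) with $O(N+\min\{N^{5/4}d^{1/8},N^{3/2}/d^{1/8}\})$ queries. We give a short proof of both theorems from first principles. It covers the strongly convex cases, keeps the full dependence on the privacy parameters, and loses no logarithmic factor.

We keep their combination of smoothing, acceleration and noisy batches, and remove the nested reductions around it. Convex ERM takes one run of the basic accelerated method. Each of the other three cases takes one loop of such runs, analyzed by a linear recursion or a telescoping sum. Privacy of the whole computation follows from one binomial expansion. The proof also sharpens their SCO query bound when $d\ll N$.
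\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Convex optimization is a basic test of what differential privacy \cite{dmns06} costs, both in accuracy and in computation. Let $\{f(\cdot,x)\}_{x\in\Xi}$ be convex $G$-Lipschitz losses, let $\K\subset\R^d$ be a closed convex set of diameter $D$, and let $S=(x_1,\dots,x_N)$ be a data set. The ERM problem is to
\[
\text{minimize}\quad \HF(\omega):=\frac1N\sum_{j=1}^N f(\omega,x_j)\quad\text{over}\quad\omega\in\K .
\]
In SCO the records are independent draws from an unknown distribution $\mathcal P$, and the problem is to
\[
\text{minimize}\quad F(\omega):=\E_{x\sim\mathcal P}f(\omega,x)\quad\text{over}\quad\omega\in\K .
\]

The optimal private error rates go back to \cite{bst14} for ERM and to \cite{bftt19} for SCO. For smooth losses, a linear number of gradient queries attains the optimal SCO rate \cite{fkt20}. Without smoothness, the algorithms of \cite{fkt20,bfgt20} use about $N^2$ queries, and \cite{bfgt20} asked whether this is necessary. It is not, as Asi, Feldman, Koren and Talwar \cite{afkt21} and Kulkarni, Lee and Liu \cite{kll21} showed independently. The bounds of \cite{kll21} are the better ones when $d\ll N^{4/3}$; see Table~\ref{tab:rates}.

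\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
 & ERM & SCO\\ \hline
\cite{bfgt20} & $N^2$ & $N^2$\\ \hline
\cite{afkt21} & $N^2/\sqrt d$ & $\min\{N^{3/2},N^2/\sqrt d\}$\\ \hline
\cite{kll21} & $N^{3/2}/d^{1/8}+N^2/d$ & $N+\min\{N^{5/4}d^{1/8},N^{3/2}/d^{1/8}\}$\\ \hline
This paper & $N^{3/2}/d^{1/8}+N^2/d$ & $N+\min\{N^{7/8}d^{1/2},N^{3/2}/d^{1/8}\}$\\ \hline
\end{tabular}
\caption{Gradient queries that suffice for the optimal error, with $\epsilon,\delta$ constant. Logarithms are omitted for \cite{afkt21}. Section~\ref{sec:related} discusses a faster method whose error has extra logarithms.}
\label{tab:rates}
\end{table}

The proof in \cite{kll21} has several layers. Convex ERM is reduced to strongly convex ERM, which is solved by $O(\log\log N)$ restarts of the strongly convex AC-SA method of \cite{gl12}. For SCO, this restarted solver is called inside a localization loop. For strongly convex SCO, the localization loop is restarted in turn. Each loop subdivides the privacy budget, and the innermost privacy guarantee is the subsampling theorem for truncated concentrated differential privacy (tCDP) of \cite{bdrs18}. We show that the nesting and these imported theorems can be avoided.

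\subsection{Our Contributions}

We give a new proof of the two main theorems of \cite{kll21}.\footnote{Statement numbers and descriptions of proofs in \cite{kll21} refer to the arXiv version.} Throughout, $0<\epsilon,\delta\le1/2$,
\[
L=\log(1/\delta),\qquad \gamma=\frac{\sqrt{dL}}{\epsilon N},\qquad r=\gamma D,
\]
and $\K_r$ is the set of points within Euclidean distance $r$ of $\K$. The algorithms start from an arbitrary point $\omega_0\in\K$.

\begin{theorem}[DP-ERM]\label{thm:erm}
Let every $f(\cdot,x)$ be convex and $G$-Lipschitz on $\K_r$. There is an $(\epsilon,\delta)$-differentially private algorithm that makes
\[
O\left(\frac{\epsilon N^{3/2}}{d^{1/8}L^{1/4}}+\frac{\epsilon^2N^2}{dL}\right)
\]
gradient queries and returns $\omega\in\K$ with
\[
\E\HF(\omega)-\min_\K\HF=O\left(\frac{GD\sqrt{dL}}{\epsilon N}\right).
\]
If the losses are also $\mu$-strongly convex on $\K_r$, the same number of queries gives expected excess risk $O\big(\frac{G^2dL}{\mu\epsilon^2N^2}\big)$.
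\end{theorem}

\begin{theorem}[DP-SCO]\label{thm:sco}
Let every $f(\cdot,x)$ be convex and $G$-Lipschitz on $\K_r$. There is an $(\epsilon,\delta)$-differentially private algorithm that makes
\[
O\left(N+\kappa\cdot\min\Big\{\sqrt\epsilon N^{5/4}d^{1/8},\ \frac{\epsilon N^{3/2}}{d^{1/8}L^{1/4}}\Big\}\right),
\qquad \kappa=\min\Big\{1,\frac{dL}{\epsilon^2N}\Big\}^{3/8},
\]
gradient queries and, for $S\sim\mathcal P^N$, returns $\omega\in\K$ with
\[
\E F(\omega)-\min_\K F=O\left(GD\Big(\frac1{\sqrt N}+\frac{\sqrt{dL}}{\epsilon N}\Big)\right).
\]
If the losses are also $\mu$-strongly convex on $\K_r$, the same number of queries gives expected excess loss $O\big(\frac{G^2}{\mu}(\frac1N+\frac{dL}{\epsilon^2N^2})\big)$.
\end{theorem}

Theorem~\ref{thm:erm} is Theorem 1.1 of \cite{kll21}, and replacing $\kappa\le1$ by $1$ in Theorem~\ref{thm:sco} gives their Theorem 1.2. For constant $\epsilon,\delta$, the factor $\kappa$ makes the SCO bound linear when $d\le N^{1/4}$. The query bounds hold on every execution, and all queries lie in $\K_r$. The only property of $D$ that we use is $\|\omega_0-\omega^*\|\le D$ for a minimizer $\omega^*$, so any known bound on this distance can replace the diameter.

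\subsection{Our Techniques}

The algorithmic idea is due to \cite{kll21}: smooth the losses by convolution, accelerate to reduce the number of rounds, and use a large noisy batch in each round. The proof becomes short for three reasons.

\paragraph{A convex solver is enough.}
Started at $p$, the basic accelerated method returns a point $p'$ with
\[
\E\Phi(p')\le\Phi(u)+\nu\|u-p\|^2+\text{noise}\qquad\text{for every }u\in\K .
\]
This already solves convex ERM. If $\Phi$ is $\mu$-strongly convex and $\nu$ is a small multiple of $\mu$, the same inequality shrinks the error by a constant factor. So we need no strongly convex solver, no reduction to one, and no estimate of the current distance to the optimum.

\paragraph{Localization does not need accurate subproblem solutions.}
In \cite{kll21}, each localization phase solves a regularized ERM problem to the optimal strongly convex population rate. This is the reason for the inner restarts. We measure progress instead by the Moreau envelope
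\[
M_\Lambda(p)=\min_{u\in\K}\{F(u)+\Lambda\|u-p\|^2\}
\]
of the (smoothed) population loss. A single accelerated run cuts the squared distance to the regularized empirical minimizer by a factor of $16$, up to noise. That is enough for
\[
\E M_{16\Lambda}(p')\le M_\Lambda(p)+\text{noise}.
\]
This inequality telescopes as $\Lambda$ grows, and $M_\Lambda$ tends to $F$. When $\Lambda$ is a small multiple of $\mu$, it is a contraction. It therefore does the work of all three nested loops.

\paragraph{Privacy is proved once.}
We bound one moment of the likelihood ratio of the entire transcript. For a single batch, the ratio is $1+U$, where $U$ has mean zero and Gaussian-type moments up to some order $m$. The expansion of $(1+U)^m$ involves no higher moments, and this replaces the general amplification theorem.

\subsection{Related Work}\label{sec:related}

The proof in \cite{kll21} is the closest earlier work, and it is the only one we know of these theorems without logarithmic losses. Carmon et al.\ \cite{cjj23} obtain polynomially smaller query bounds for $d\ll N^{4/3}$, including near-linear bounds for SCO when $d\le\sqrt N$ and $\epsilon$ is constant. Their proof uses ball acceleration and reweighted gradient estimators, is considerably longer, and incurs extra logarithms in the error. Our factor $\kappa$ does not improve on their exponents. It comes from calibrating the noise to the target accuracy rather than to $\epsilon$, as Menart and Nikolov \cite{mn25} do for noisy SGD.

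The following ingredients are known, although we prove everything that we use. Smoothing over a ball is from \cite{yns12,dbw12}, and \cite{dbw12} combined it with acceleration. Lemma~\ref{lem:acc} is the standard analysis of Lan's method \cite{lan12}. Bounding moments of the likelihood ratio by a binomial expansion is the approach of \cite{acg16,wbk19}, and Lemma~\ref{lem:moment} is a short version that gives up sharp constants. Localization with growing regularization on fresh samples is from \cite{fkt20}, which also uses the folklore restart argument for strong convexity. The stability calculation in Lemma~\ref{lem:phase} is that of \cite{be02,ssss09}. A Moreau envelope that stiffens over time serves as the potential in the last-iterate analysis of SGD by Condat and Richt\'arik \cite{cr26}, who credit a related observation to Grimmer and Shen. Our contribution is the envelope inequality for a single inexact phase (Lemma~\ref{lem:phase}) and the single-loop proof that it allows.

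\subsection*{Road map}
Section~\ref{sec:prel} fixes conventions. Section~\ref{sec:meta} defines the noisy gradient oracles and counts queries. Sections~\ref{sec:erm} and~\ref{sec:sco} prove the error bounds for ERM and SCO. Appendix~\ref{sec:privacy} contains the privacy calculation.

\section{Preliminaries}\label{sec:prel}

Norms are Euclidean, $\log$ is the natural logarithm, and $O(\cdot)$ hides only absolute constants.

\subsection{Convex Optimization}

A \emph{gradient query} at an interior point $w$ of $\K_r$ returns a subgradient $g(w,x)\in\partial f(w,x)$, so $\|g(w,x)\|\le G$. We write $\Pi_\K$ for projection onto $\K$. A function $\Phi$ is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz, and \emph{$\mu$-strongly convex} if $\Phi-\frac\mu2\|\cdot\|^2$ is convex. In the second case, its minimizer $u^*$ over $\K$ satisfies
\begin{equation}\label{eq:growth}
\Phi(w)-\Phi(u^*)\ge\tfrac\mu2\|w-u^*\|^2\qquad(w\in\K).
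\end{equation}
If $\Phi$ is also $G$-Lipschitz, then \eqref{eq:growth} gives $\|w-u^*\|\le2G/\mu$, and hence
\begin{equation}\label{eq:gap}
\Phi(w)-\Phi(u^*)\le 2G^2/\mu\qquad(w\in\K).
\end{equation}

\subsection{Differential Privacy}

\begin{definition}
Call two data sets of size $N$ \emph{neighbors} if they agree in all positions but one. An algorithm $\mathcal A$ is \emph{$(\epsilon,\delta)$-differentially private} if
$\Pr[\mathcal A(S)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(S')\in\mathcal O]+\delta$
for all neighbors $S,S'$ and all events $\mathcal O$.
\end{definition}

\section{A Meta Algorithm for All Four Cases}\label{sec:meta}

Let
\[
\alpha=\begin{cases}\gamma&\text{for ERM},\\ \max\{\gamma,N^{-1/2}\}&\text{for SCO},\end{cases}
\qquad
R=\begin{cases}D&\text{for convex losses},\\ \min\{D,G\alpha/\mu\}&\text{for strongly convex losses}.\end{cases}
\]
In every case it suffices to achieve expected error $O(GR\alpha)$. If $\alpha>1/20$, the point $\omega_0$ does so, by the Lipschitz condition and \eqref{eq:gap}. From now on we assume $\alpha\le1/20$. Set
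\[
T=\left\lceil\frac{100\,d^{1/4}}{\sqrt{\gamma\alpha}}\right\rceil,\quad
B=\frac1{\alpha^2T}+\frac1\alpha\sqrt{\frac{dL}{\epsilon T}},\quad
\sigma=2000\,G\alpha\sqrt{\frac Td},\quad
\rho=\frac{\gamma R}2,\quad
k=\left\lfloor\log_2\frac1\alpha\right\rfloor .
\]

Each \emph{level} $i\in\{-k,\dots,k\}$ has a batch size $B_i=\lceil2^{-|i|}B\rceil$, a noise scale $\sigma_i=2^{|i|}\sigma$, and a fixed set $I_i\subseteq[N]$ of $n_i$ indices. For ERM we take $I_i=[N]$. For SCO the sets $I_i$ are disjoint and $n_i=\lfloor2^{-|i|}N/3\rfloor$, which is possible because $\sum_i2^{-|i|}\le3$.

\medskip
\begin{algorithm}[H]
\caption{Meta algorithm}\label{alg:meta}
\textbf{Oracle $\G_i(w)$:} Draw a uniformly random list $j_1,\dots,j_{B_i}$ of distinct indices in $I_i$, points $y_1,\dots,y_{B_i}$ uniform in the ball of radius $\rho$ about $0$, and $\xi\sim\N(0,\mathbf I_d)$, all independently. Return
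\[
\frac1{B_i}\sum_{l=1}^{B_i}g(w+y_l,x_{j_l})+\sigma_i\xi .
\]

\textbf{Process:} Go through a fixed range of levels in increasing order. At level $i$, call $\G_i$ at $T$ points of $\K$, each determined by the earlier answers.

\textbf{Output:} A function of the answers.
\end{algorithm}
\medskip

Since $\rho\le r/2$, all gradient queries are in the interior of $\K_r$.

\begin{lemma}\label{lem:cost}
We have $B_i\le n_i/2$ and $n_i\ge2^{-|i|}N/4$ at every level. Algorithm~\ref{alg:meta} meets the query bound of Theorem~\ref{thm:erm} for ERM and that of Theorem~\ref{thm:sco} for SCO.
\end{lemma}

\begin{proof}
Note that $L/\epsilon\ge1$, that $20\le1/\alpha\le\sqrt d/\gamma\le N$, and that $T\ge100/\alpha\ge2000$. The second term of $B$ equals $(\gamma/\alpha)N\sqrt{\epsilon/T}$, so $B\le N/100+N/\sqrt{2000}\le N/30$. This gives the first claim for ERM. For SCO, $N_i:=2^{-|i|}N\ge\alpha N\ge1/\alpha\ge20$, so $n_i\ge N_i/4$ and $B_i\le N_i/30+1\le N_i/8$.

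The number of queries is at most $T(3B+2k+1)$. If $\alpha=\gamma$, then $T=O(d^{1/4}/\alpha)$ and the second term of $B$ is $\Omega(\alpha^{-1/2})$. If $\alpha=N^{-1/2}$, then $T=O(\sqrt{N/\alpha})=O(\alpha^{-3/2})$ and the first term of $B$ is $\Omega(\alpha^{-1/2})$. In both cases $2k+1=O(B)$, so the number of queries is at most a constant times
\[
BT=\frac1{\alpha^2}+\frac\gamma\alpha N\sqrt{\epsilon T}
=O\left(\frac1{\alpha^2}+\Big(\frac\gamma\alpha\Big)^{3/4}\frac{\sqrt\epsilon\,Nd^{1/8}}{\sqrt\alpha}\right).
\]
Substituting $\alpha$ gives the two bounds, since $(\gamma/\alpha)^{3/4}$ is $1$ for ERM and $\kappa$ for SCO.
\end{proof}

\begin{theorem}\label{thm:privacy}
Algorithm~\ref{alg:meta} is $(\epsilon,\delta)$-differentially private.
\end{theorem}

The proof is in Appendix~\ref{sec:privacy}. Our algorithms for ERM and SCO are both instances of Algorithm~\ref{alg:meta}, so it remains to bound their errors.

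\section{Differentially Private ERM}\label{sec:erm}

\subsection{The Accelerated Method}

\begin{algorithm}[H]
\caption{$\Acc(\G,p,\nu)$}
\textbf{Input:} A gradient oracle $\G$, a point $p\in\K$ and a number $\nu>0$.

Set $w_0=z_0=p$, $\tau_t=2/(t+1)$ and $a_t=t/(\nu T^2)$\;
\For{$t=1,\dots,T$}{
$v_t=(1-\tau_t)w_{t-1}+\tau_tz_{t-1}$\;
$z_t=\Pi_\K(z_{t-1}-a_tg_t)$, where $g_t=\G(v_t)$\;
$w_t=(1-\tau_t)w_{t-1}+\tau_tz_t$\;
}
\textbf{Return:} $w_T$.
\end{algorithm}

\begin{lemma}\label{lem:acc}
Let $\Phi$ be convex and $(\nu T^2/4)$-smooth on $\K$. Suppose that each call $\G(v)$ uses fresh randomness, has mean $\nabla\Phi(v)$, and satisfies $\E\|\G(v)-\nabla\Phi(v)\|^2\le V$. Then for every $u\in\K$,
\[
\E\Phi(w_T)\le\Phi(u)+\nu\|u-p\|^2+\frac V{\nu T}.
\]
\end{lemma}

\begin{proof}
Let $A_t=a_1+\dots+a_t$, so that $a_t=\tau_tA_t$ and $A_t\tau_t^2\le2/(\nu T^2)$. Let $\ell_t\le\Phi$ be the affine tangent to $\Phi$ at $v_t$. Since $w_t-v_t=\tau_t(z_t-z_{t-1})$, smoothness gives
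\begin{align*}
A_t\Phi(w_t)&\le A_{t-1}\ell_t(w_{t-1})+a_t\ell_t(z_t)+\tfrac14\|z_t-z_{t-1}\|^2\\
&\le A_{t-1}\Phi(w_{t-1})+a_t\Phi(u)+a_t\langle g_t+e_t,z_t-u\rangle+\tfrac14\|z_t-z_{t-1}\|^2,
\end{align*}
where $e_t=\nabla\Phi(v_t)-g_t$. The optimality condition for the projection and Young's inequality give
\begin{align*}
a_t\langle g_t,z_t-u\rangle&\le\tfrac12\|z_{t-1}-u\|^2-\tfrac12\|z_t-u\|^2-\tfrac12\|z_t-z_{t-1}\|^2,\\
a_t\langle e_t,z_t-u\rangle&\le a_t\langle e_t,z_{t-1}-u\rangle+a_t^2\|e_t\|^2+\tfrac14\|z_t-z_{t-1}\|^2 .
\end{align*}
The terms $\|z_t-z_{t-1}\|^2$ cancel, and $\E\langle e_t,z_{t-1}-u\rangle=0$. Summing over $t$ yields
\[
A_T\big(\E\Phi(w_T)-\Phi(u)\big)\le\tfrac12\|u-p\|^2+V\textstyle\sum_ta_t^2 .
\]
Finally, $A_T\ge1/(2\nu)$ and $\sum_ta_t^2\le a_TA_T=A_T/(\nu T)$.
\end{proof}

\subsection{Smoothing}

Let $\tf(w,x)=\E f(w+y,x)$, with $y$ uniform in the ball of radius $\rho$, and let $\TF_i=\frac1{n_i}\sum_{j\in I_i}\tf(\cdot,x_j)$. As an average of translates of $f(\cdot,x)$, the function $\tf(\cdot,x)$ inherits its convexity, strong convexity and Lipschitz constant. Moreover,
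\begin{equation}\label{eq:bias}
|\tf(w,x)-f(w,x)|\le G\rho\le GR\alpha\qquad(w\in\K).
\end{equation}

\begin{lemma}\label{lem:smooth}
Each $\tf(\cdot,x)$ is $\beta$-smooth on $\K$, where $\beta=2G\sqrt d/\rho$. For fixed data, $\G_i(w)$ has mean $\nabla\TF_i(w)$ and variance at most $V_i:=G^2/B_i+d\sigma_i^2$.
\end{lemma}

\begin{proof}
A Lipschitz convex function is differentiable almost everywhere, so dominated convergence gives $\nabla\tf(w,x)=\E g(w+y,x)$. This identifies the mean of $\G_i(w)$.

Let $c_d$ be the volume of the unit ball in $\R^d$, with $c_0=1$. For $d\ge2$, this ball contains a cylinder of height $2/\sqrt d$ and radius $\sqrt{1-1/d}$. Hence $c_d\ge2c_{d-1}/\sqrt{ed}\ge c_{d-1}/\sqrt d$, which also holds for $d=1$. A line parallel to $h$ meets the symmetric difference of a ball and its translate by $h$ in length at most $2\|h\|$. Therefore
\[
\|\nabla\tf(w+h,x)-\nabla\tf(w,x)\|\le G\,\frac{2\|h\|\,c_{d-1}\rho^{d-1}}{c_d\rho^d}\le\beta\|h\| .
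\]

Each of the $B_i$ sampled gradients has variance at most $G^2$. The vectors $h_j=\nabla\tf(w,x_j)-\nabla\TF_i(w)$, $j\in I_i$, sum to zero. So the expected inner product of two different centered samples is
$\frac1{n_i(n_i-1)}\sum_{j\ne j'}\langle h_j,h_{j'}\rangle\le0$, and the variance bound follows.
\end{proof}

Set $\lambda=G\alpha/(512R)$. Since $4\beta/\lambda=8192\sqrt d/(\gamma\alpha)$ and $B\ge1/(\alpha^2T)$, our parameters satisfy
\begin{equation}\label{eq:params}
T^2\ge\frac{4\beta}\lambda+128,\qquad \frac{V_i}T=O(4^{|i|}G^2\alpha^2),\qquad\frac{G^2\alpha^2}\lambda=512\,GR\alpha .
\end{equation}

\subsection{Algorithm and Utility}

Let $i_0=0$ if $R=D$, and $i_0=-k$ otherwise. In particular, for general convex losses the next algorithm is a single run of $\Acc$.

\medskip
\begin{algorithm}[H]
\caption{Private ERM}
Set $p_{i_0}=\omega_0$\;
\lFor{$i=i_0,\dots,0$}{$p_{i+1}=\Acc(\G_i,p_i,\lambda)$}
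\textbf{Return:} $p_1$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Here all the $\TF_i$ are the same function $\TF$. Let $\omega^*$ minimize $\HF$ over $\K$. By \eqref{eq:bias}, it suffices to show that $\E\TF(p_1)\le\TF(\omega^*)+O(GR\alpha)$. Lemmas~\ref{lem:acc} and~\ref{lem:smooth}, together with \eqref{eq:params}, give
\begin{equation}\label{eq:ermstep}
\E\TF(p_{i+1})\le\TF(u)+\lambda\E\|u-p_i\|^2+O(4^{|i|}GR\alpha)\qquad(u\in\K).
\end{equation}
If $R=D$, take $i=0$ and $u=\omega^*$. Since $\lambda D^2\le GR\alpha$, we are done.

Otherwise $R=G\alpha/\mu$ and $\lambda=\mu/512$. Let $u^*$ minimize $\TF$ over $\K$, and put $\Delta_i=\E\TF(p_i)-\TF(u^*)$. By \eqref{eq:gap}, \eqref{eq:ermstep} and \eqref{eq:growth},
\begin{equation}\label{eq:rec}
\Delta_{-k}\le2G^2/\mu,\qquad\Delta_{i+1}\le\Delta_i/8+O(4^{|i|}GR\alpha).
\end{equation}
We have $8^{-k}\le8\alpha^3$ and $G^2\alpha^2/\mu=GR\alpha$. So the steps $i=-k,\dots,-1$ give
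\begin{equation}\label{eq:solved}
\Delta_0\le8^{-k}\cdot\frac{2G^2}\mu+O(GR\alpha)\sum_{j=1}^k8^{1-j}4^j=O(GR\alpha).
\end{equation}
The step $i=0$ now gives $\Delta_1=O(GR\alpha)$.
\end{proof}

\section{Differentially Private SCO}\label{sec:sco}

In this section $\TF(w)=\E_{x\sim\mathcal P}\tf(w,x)$ is the smoothed population loss. Our potential is its Moreau envelope
\[
M_\Lambda(p)=\min_{u\in\K}\big\{\TF(u)+\Lambda\|u-p\|^2\big\}.
\]
Since $\TF$ is $G$-Lipschitz and $Gt-\Lambda t^2\le G^2/(4\Lambda)$ for all $t$,
\begin{equation}\label{eq:envelope}
M_\Lambda(p)\le\TF(p)\le M_\Lambda(p)+\frac{G^2}{4\Lambda}\qquad(p\in\K).
\end{equation}
The algorithm makes one accelerated run at each level, on a regularized empirical loss.

\medskip
\begin{algorithm}[H]
\caption{Private SCO}
Set $p_{i_0}=\omega_0$ and $\Lambda_i=16^{1+\max\{i,0\}}\lambda$\;
\lFor{$i=i_0,\dots,k$}{$p_{i+1}=\Acc\big(w\mapsto\G_i(w)+2\Lambda_i(w-p_i),\ p_i,\ \Lambda_i/16\big)$}
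\textbf{Return:} $p_{k+1}$.
\end{algorithm}

\begin{lemma}\label{lem:phase}
For $i_0\le i\le k$,
\[
\E M_{16\Lambda_i}(p_{i+1})\le\E M_{\Lambda_i}(p_i)+O\big(4^{|i|}G^2\alpha^2/\Lambda_i\big).
\]
\end{lemma}

\begin{proof}
The point $p=p_i$ is independent of the records in $I_i$, so we condition on it. Write $\Lambda=\Lambda_i$, and let $\hw$ minimize $\Phi=\TF_i+\Lambda\|\cdot-p\|^2$ over $\K$. The function $\Phi$ is $2\Lambda$-strongly convex and $(\beta+2\Lambda)$-smooth. By \eqref{eq:params} and $\Lambda\ge16\lambda$, we have $\beta+2\Lambda\le(\Lambda/16)T^2/4$. For fixed data we may thus apply Lemma~\ref{lem:acc} with $u=\hw$. Using \eqref{eq:growth} and then averaging over the data, we get
\[
\Lambda\E\|\hw-p_{i+1}\|^2\le\E[\Phi(p_{i+1})-\Phi(\hw)]\le\frac\Lambda{16}\E\|\hw-p\|^2+\frac{16V_i}{\Lambda T}.
\]
Taking $u=\hw$ in the definition of $M_{16\Lambda}$ therefore gives
\begin{equation}\label{eq:test}
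\E M_{16\Lambda}(p_{i+1})\le\E\big[\TF(\hw)+\Lambda\|\hw-p\|^2\big]+\frac{256V_i}{\Lambda T}.
\end{equation}

Next we compare $\TF(\hw)$ with $\TF_i(\hw)$. For $j\in I_i$, replace $x_j$ by an independent copy, and let $\Phi'$ and $\hw'$ be the resulting objective and minimizer. The difference $\Phi-\Phi'$ is $(2G/n_i)$-Lipschitz. Adding \eqref{eq:growth} for $\Phi$ and for $\Phi'$ gives $2\Lambda\|\hw-\hw'\|^2\le(2G/n_i)\|\hw-\hw'\|$, so $\|\hw-\hw'\|\le G/(\Lambda n_i)$. The point $\hw'$ is independent of $x_j$ and has the same law as $\hw$. Hence
\[
\E\TF(\hw)=\E\tf(\hw',x_j)\le\E\tf(\hw,x_j)+\frac{G^2}{\Lambda n_i}.
\]
Averaging over $j$ shows that the expectation on the right of \eqref{eq:test} is at most
\[
\E\min_{u\in\K}\Phi(u)+\frac{G^2}{\Lambda n_i}\le\min_{u\in\K}\E\Phi(u)+\frac{G^2}{\Lambda n_i}=M_\Lambda(p)+\frac{G^2}{\Lambda n_i}.
\]
The lemma follows from \eqref{eq:params} and $1/n_i\le4\cdot2^{|i|}/N\le4\cdot2^{|i|}\alpha^2$.
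\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sco}]
For $i\ge0$ we have $16\Lambda_i=\Lambda_{i+1}$, and the error in Lemma~\ref{lem:phase} is $O(4^{-i}GR\alpha)$. Sum over $i=0,\dots,k$ and apply \eqref{eq:envelope} with $\Lambda_{k+1}\ge\lambda/\alpha^2$. This gives
\[
\E\TF(p_{k+1})\le\E M_{\Lambda_0}(p_0)+O(GR\alpha).
\]
Let $\omega^*$ minimize $F$ over $\K$. By \eqref{eq:bias}, it remains to show that $\E M_{\Lambda_0}(p_0)\le\TF(\omega^*)+O(GR\alpha)$. If $R=D$, then $p_0=\omega_0$ and $M_{\Lambda_0}(p_0)\le\TF(\omega^*)+16\lambda D^2$, which suffices.

Otherwise $\lambda=\mu/512$, so $16\Lambda_0=\mu/2$. Let $u^*$ minimize $\TF$ over $\K$. By \eqref{eq:growth}, every $p\in\K$ satisfies
\begin{align*}
M_{16\Lambda_0}(p)-\TF(u^*)&\ge16\Lambda_0\min_u\big\{\|u-u^*\|^2+\|u-p\|^2\big\}\\
&=8\Lambda_0\|p-u^*\|^2\ \ge\ 8\big(M_{\Lambda_0}(p)-\TF(u^*)\big).
\end{align*}
For $i<0$ we have $\Lambda_i=\Lambda_0$. Hence, by Lemma~\ref{lem:phase}, the numbers $\Delta_i=\E M_{\Lambda_0}(p_i)-\TF(u^*)$ satisfy the recursion in \eqref{eq:rec} for $i<0$. They satisfy its initial condition by \eqref{eq:envelope} and \eqref{eq:gap}. So $\Delta_0=O(GR\alpha)$ by \eqref{eq:solved}.
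\end{proof}

\appendix
\section{Proof of Theorem~\ref{thm:privacy}}\label{sec:privacy}

Write $\N_u=\N(u,\mathbf I_d)$. The following lemma handles one oracle call.

\begin{lemma}\label{lem:moment}
Let $0\le q\le1/2$, $s>0$ and $\|u\|,\|v\|\le s$. Put $P=(1-q)\N_0+q\N_u$ and $Q=(1-q)\N_0+q\N_v$. For every integer $m$ with $2\le m\le1/s^2$,
\[
\E_Q\big[(dP/dQ)^m\big]\le\exp(3200\,m^2q^2s^2).
\]
\end{lemma}

\begin{proof}
Let $W_u=d\N_u/d\N_0=e^Y$. Under $\N_0$ we have $Y=\|u\|\zeta-\|u\|^2/2$, with $\zeta$ standard normal. Fix $2\le t\le m$ and put $b=s\sqrt t\le1$. Convexity of the exponential gives $|e^Y-1|\le e^{|Y|}-1\le be^{|Y|/b}$. Also $t|Y|/b\le\sqrt t\,|\zeta|+1/2$. Hence
\[
\E_{\N_0}|W_u-1|^t\le b^t\cdot2e^{(t+1)/2}\le(3b)^t,
\]
and the same holds for $W_v$. Now $dP/dQ=1+U$, where $U=q(W_u-W_v)/(1-q+qW_v)$ and $\E_QU=0$. The denominator of $U$ is $dQ/d\N_0\ge1/2$. So the triangle inequality in $L^t(\N_0)$ gives
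\[
\E_Q|U|^t\le(2q)^t\,\E_{\N_0}|W_u-W_v|^t\le(12qs\sqrt t)^t .
\]
Put $\theta=(12e\,mqs)^2$. Using $\binom mt\le(em/t)^t$ and then $4\theta/t\le e^{4\theta/t}$, we obtain
\[
\binom mt\E_Q|U|^t\le\Big(\frac\theta t\Big)^{t/2}=\frac\theta t\,2^{2-t}\Big(\frac{4\theta}t\Big)^{t/2-1}\le2^{1-t}\,\theta e^{2\theta}.
\]
Summing the binomial expansion gives $\E_Q(1+U)^m\le1+\theta e^{2\theta}\le e^{3\theta}$, and $3(12e)^2\le3200$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $S,S'$ differ in position $j$. We prove the privacy inequality for the sequence of all oracle answers, which determines the output. Given the earlier answers, a call at a level with $j\notin I_i$ has the same law under $S$ and $S'$.

For a call with $j\in I_i$, generate the batch in two steps. First draw a uniform list of $B_i$ distinct indices from $I_i\setminus\{j\}$. Then, with probability $q_i=B_i/n_i\le1/2$, overwrite the last index by $j$. The resulting set is a uniform $B_i$-subset of $I_i$, so the answer has the correct law. Condition on the first-step lists and on the points $y_l$ of all these calls. Their law does not depend on the data, so it suffices to prove the inequality conditionally.

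Given the earlier answers, the query point of such a call is the same under $S$ and $S'$. So is the average gradient over its first-step list. Subtract this average from the answer and divide by $\sigma_i$. The result has laws $P$ under $S$ and $Q$ under $S'$ of the form in Lemma~\ref{lem:moment}, with $q=q_i$ and $s=s_i:=2G/(B_i\sigma_i)$.

Take $m=\lceil2L/\epsilon\rceil+1\le4L/\epsilon$. Since $B_i\sigma_i\ge B\sigma\ge2000\,G\sqrt{L/\epsilon}$, we have $ms_i^2\le1$, and the lemma applies. Moreover,
\[
T\sum_{i:\,j\in I_i}q_i^2s_i^2=\sum_{i:\,j\in I_i}\frac{4G^2T}{(n_i\sigma_i)^2}\le\frac{64\,G^2T}{(N\sigma)^2}\le\frac{64\,\epsilon^2}{2000^2L}.
\]
For ERM, the first inequality holds because $n_i\sigma_i=2^{|i|}N\sigma$. For SCO, it holds because there is at most one term and $n_i\sigma_i\ge N\sigma/4$. The second inequality is $\alpha\ge\gamma$.

Let $Z$ be the likelihood ratio of the whole sequence of answers under $S$ relative to $S'$. It is the product of the conditional ratios of the calls. Applying Lemma~\ref{lem:moment} from the last call back to the first gives
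\[
\E_{S'}Z^m\le\exp\Big(3200\cdot\frac{16L^2}{\epsilon^2}\cdot\frac{64\,\epsilon^2}{2000^2L}\Big)\le e^L .
\]
For any event $\mathcal O$, splitting according to whether $Z\le e^\epsilon$ yields
\[
\Pr_S[\mathcal O]=\E_{S'}[Z\mathbf 1_{\mathcal O}]\le e^\epsilon\Pr_{S'}[\mathcal O]+e^{-(m-1)\epsilon}\E_{S'}Z^m\le e^\epsilon\Pr_{S'}[\mathcal O]+\delta .\qedhere
\]
\end{proof}

\end{document}
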